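# Logarithmic Gaps Between Matching Pursuit Soft Shrinkage and Basis Pursuit Denoising

Claude

*Autonomous unpublished manuscript*

*Abstract*—The Matching Pursuit (MP) shrinkage algorithm of Zeng and Malgouyres, run with a soft threshold $\tau$ and exact selection of the atoms, solves Basis Pursuit Denoising (BPDN) when the dictionary is orthonormal. We study how much of this survives in the worst case over all dictionaries. For data of norm at most $K\tau$ and large $K$, the worst ratio between the optimal decrease of the BPDN energy and the decrease obtained by the algorithm lies between $2.15\ln K$ and $2.39\ln K+O(1)$. The worst relative distance from the result to the BPDN result is $1-\Theta(1/\ln K)$. When the final residue is small compared with the datum, the known $l^1$ bound improves by a logarithmic factor, with an optimal leading constant. Finally, the residual norm need not increase with the threshold. In a nearly orthonormal basis, lowering the threshold can multiply it by a factor of order $K/\ln K$.

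*Index Terms*—Basis Pursuit Denoising, dictionary, lower bound, Matching Pursuit, soft shrinkage.

## I. INTRODUCTION

A sparse representation over a fixed dictionary is usually computed in one of two ways. Matching Pursuit (MP) [1] selects one atom at a time, while Basis Pursuit Denoising (BPDN) [2] minimizes an energy with an $l^1$ penalty.

In [3], Zeng and Malgouyres proposed an algorithm which lies between the two: each coefficient selected by MP is shrunk before it is used. For the soft threshold $\tau$ and exact selection, they prove that the algorithm converges and that no atom has a correlation larger than $\tau$ with the final residue $r$. They also bound the $l^1$ norm of the coordinates by $(\|v\|^2-\|r\|^2)/\tau$, where $v$ is the datum, and remark that this controls the regularity term of BPDN. In their experiments, $\|r\|$ increases with $\tau$, as it does for BPDN. The purpose of this paper is to find how far this likeness goes.

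Greedy and $l^1$ methods have been compared for forward stagewise regression, whose steps are infinitesimal [4], [5]. The convergence rate of MP without threshold is studied in [6]–[9]. The results closest to our question come from convex feasibility. Indeed, MP soft shrinkage is the relaxation method of Agmon, Motzkin and Schoenberg [10], [11], applied to the constraints of the dual of BPDN. Its Fejér monotonicity (see [12]) shows that the result $u$ and the BPDN result $u^*$ satisfy $\|u-u^*\|\le\|u^*\|$, and that the final energy is at most the initial one. The zero vector has both properties too. We prove that the algorithm always does better than this by an inverse logarithm, and that nothing more holds in general.

The paper is organized as follows. Section II fixes the notation. Section III bounds the energy, and Sections IV and V show that the order of this bound is optimal. Section VI improves the $l^1$ bound of [3]. Section VII shows that the improvement is sharp and that the residual norm is not monotone in $\tau$. All the examples are finite dictionaries, in spaces whose dimension grows with the parameters. Their conclusions hold however ties are broken.

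## II. PREPARATION

Let $\mathcal H$ be a real Hilbert space, $\mathcal D=(\psi_i)_{i\in I}$ a dictionary of unit vectors, and $\tau>0$. We set
$$\|x\|_{\mathcal D}=\sup_{i\in I}|\langle x,\psi_i\rangle|,\qquad \mathcal C=\{x:\|x\|_{\mathcal D}\le\tau\}.$$
We always assume $v\notin\mathcal C$, since otherwise both methods return zero.

### A. MP soft shrinkage

Let $r_0=v$ and $M_n=\|r_n\|_{\mathcal D}$. The algorithm chooses $\varphi_n\in\pm\mathcal D$ with $\langle r_n,\varphi_n\rangle=M_n$ and sets
$$s_n=\max(M_n-\tau,0),\qquad r_{n+1}=r_n-s_n\varphi_n .$$
This is the algorithm of [3] with soft thresholding and $\alpha=1$, the signs being carried by the atoms. We assume that $\varphi_n$ exists, as it does for a finite dictionary.

For every $z\in\mathcal H$, expanding the square gives
$$\|r_n-z\|^2-\|r_{n+1}-z\|^2=s_n^2+2s_n(\tau-\langle z,\varphi_n\rangle).\tag{1}$$
Taking $z=0$, we see that $L=\sum s_n$ and $S=\sum s_n^2$ are finite. Hence, as proved in [3], $r_n$ converges to some $r\in\mathcal C$, and
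$$\|v\|^2-\|r\|^2=S+2\tau L.\tag{2}$$
Each nonzero step leaves a correlation $\tau$, so $\|r\|\ge\tau$.

The result is $u=v-r=\sum\lambda_i\psi_i$, where $\lambda_i$ is the signed sum of the steps made on $\psi_i$. We have $\|\lambda\|_1\le L$, with equality if no atom is used with both signs.

For $z\in\mathcal C$, (1) shows that $\|r_n-z\|$ is nonincreasing. This is the Fejér property. Summing (1) and using the triangle inequality, we also get
$$\sum_{k\ge n}s_k^2\le\|r_n-z\|^2,\qquad \|r_n-r\|\le2\|r_n-z\|.\tag{3}$$

### B. Basis Pursuit Denoising

BPDN minimizes over $\xi\in l^1(I)$ the energy
$$J(\xi)=\tfrac12\Big\|v-\sum_i\xi_i\psi_i\Big\|^2+\tau\|\xi\|_1 .$$
Let $r^*$ be the projection of $v$ onto $\mathcal C$ and let $u^*=v-r^*$. Fenchel duality gives
$$\inf J=\max_{z\in\mathcal C}\big(\langle v,z\rangle-\tfrac12\|z\|^2\big)=J(0)-\tfrac12\|u^*\|^2 .$$
If $w=\sum\xi_i\psi_i$, then $\tau\|\xi\|_1\ge\langle r^*,w\rangle$, and therefore
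$$2(J(0)-J(\xi))\le\|u^*\|^2-\|w-u^*\|^2.\tag{4}$$
Thus $u^*$ is the BPDN result and $r^*$ is its residue.

### C. Why compare the two methods

Each iteration minimizes $\frac12\|r_n-s\psi\|^2+\tau|s|$ over one atom and one coefficient. It is then natural to consider the *efficiency*
$$\eta=\frac{J(0)-J(\lambda)}{J(0)-\inf J},$$
which equals $1$ for an orthonormal dictionary. By (2) and (4),
$$\frac{S}{\|u^*\|^2}\le\eta\le1-\frac{\|u-u^*\|^2}{\|u^*\|^2}.\tag{5}$$
The first inequality is an equality if no atom is used with both signs.

Since $r\in\mathcal C$, we also have $\langle v-r^*,r-r^*\rangle\le0$. So $u$ lies in the half-ball
$$\|u-u^*\|\le\|u^*\|,\qquad\langle u-u^*,u^*\rangle\ge0.\tag{6}$$
In particular, $\sqrt S\le\|u^*\|\le\|u\|\le2\|u^*\|$.

## III. BOUND ON THE ENERGY, FOR ANY DICTIONARY

**Theorem 1:** There is an absolute constant $C_0$ with the following property. For any dictionary and any $v\notin\mathcal C$, let $Q=\|v\|/\max(\tau,\|u^*\|)$. Then
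$$\|u\|^2\le(2.39\ln Q+C_0)\,S .$$
As a consequence,
$$1-\frac{\|u-u^*\|^2}{\|u^*\|^2}\ \ge\ \eta\ \ge\ \frac1{2.39\ln Q+C_0}.$$

*Proof:* We index the residues by the size of the step. For $t>0$, let $m(t)$ be the first $n$ such that $s_n\le t$, and let $X(t)=r_{m(t)}$. Then $\|X(t)\|_{\mathcal D}\le\tau+t$.

Let $q=e^{5/4}$. Summing (1) with $z=X(t)$, we get
$$\|X(t)-X(t/q)\|^2\le\sum_{m(t)\le k<m(t/q)}s_k(2t-s_k).$$
Put $\nu_k=\min_{j\le k}s_j$. The index $k$ appears in this sum exactly when $\nu_k\le t<q\nu_k$. Since $\nu_k\le s_k$, integration gives
$$\int_0^\infty\|X(t)-X(t/q)\|^2\,\frac{dt}t\le\big(2(q-1)-\ln q\big)S\le2.388\,(\ln q)^2S.\tag{7}$$

Next we treat large $t$. Let $T=\min(\tau,\|u^*\|)$. If $t\ge\|u^*\|$, then $s_0\le t$ and $X(t)=v$. If $t\ge\tau$, then $s_k>t\ge\tau$ for $k<m(t)$, and (1) gives
$$\|v-X(t)\|^2\le\sum_{k<m(t)}s_k(s_k+4\tau+2t)\le7S.$$
Hence $\|v-X(t)\|\le3\sqrt S$ for all $t\ge T$.

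For small $t$, we apply (3) to $z=\tau X(t)/(\tau+t)\in\mathcal C$ and obtain $\|X(t)-r\|\le2t\|v\|/\tau$. This is at most $2\sqrt S$ when $t\le t_0=\tau\sqrt S/\|v\|$. Notice that $t_0\le T$.

Now consider the identity
$$\int_{t_0}^{qT}\big(X(t)-X(t/q)\big)\frac{dt}t=\int_T^{qT}X(t)\frac{dt}t-\int_{t_0/q}^{t_0}X(t)\frac{dt}t .$$
After division by $\ln q$, its right side is within $5\sqrt S$ of $v-r=u$. We bound its left side by the Cauchy–Schwarz inequality and (7). With $Z=\|u\|/\sqrt S$, we have $T/t_0=Q\|u^*\|/\sqrt S\le QZ$, so
$$Z\le5+\sqrt{2.388\ln(qQZ)} .$$
Thus $Z^2\le2.389\ln(QZ)+C_1$ for an absolute constant $C_1$. Since $\ln Z=o(Z^2)$, the first statement follows. The second follows from (5) and $\|u^*\|\le\|u\|$. ∎

*Remark 1:* The estimate for large $t$ is in the spirit of Jones [13], and the one for small $t$ is the inner ball argument of Goffin [14]. Estimates over blocks of iterations also appear in [7].

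*Remark 2:* The efficiency is bounded below when $u^*$ carries a fixed fraction of the energy of $v$. The logarithm matters when the residue dominates, as it does under heavy noise.

## IV. RESIDUES THAT FOLLOW A CURVE

The next proposition makes the residue travel a fixed distance while $S$ stays small. Nearly lossless motion under projections is the idea behind Hundal's example [15], and Borodin [16] gave a related example of divergence for MP over an asymmetric dictionary. Here we also need symmetric constraints, a common threshold and a precise control of $\|v\|/\tau$.

**Definition 1:** A $C^2$ curve $y:[0,\ell']\to\mathbb R^2$ with unit speed is *admissible* if
$$\langle y(t')-y(t),y'(t)\rangle>0\quad\text{for all }t<t'.$$

This is a strict form of the self-approaching property of [17].

**Proposition 1:** Let $y$ be admissible, $0<\ell<\ell'$ and $c=2.152$. For large $K$, define $\mu$ by $2\mu^{-3}e^{\ell/(c\mu)}=K$, so that $\mu\sim\ell/(c\ln K)$. There exist a Euclidean space containing $\mathbb R^2$, a vector $o\perp\mathbb R^2$, a finite dictionary, a threshold $\tau$ and a datum with $\|v\|\le K\tau$, such that every run has the following properties.

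1) There is a nondecreasing map $n(t)$, with $n(0)=0$, such that $r_{n(t)}=o+y(t)+O(\mu^2)$ for $t\in[0,\ell]$.

2) We have $r=o+y(\ell)+O(\mu)$ and $S=\mu\ell+O(\mu^2)$. No atom is used with both signs.

3) If $w\in\mathbb R^2$, $\|w\|\le\max\|y\|$ and $\langle w-y(t),y'(t)\rangle\ge3\mu/4$ on $[0,\ell]$, then $o+w\in\mathcal C$.

The implied constants depend only on $y$ and $\ell$.

*Proof:* See the Appendix. ∎

To locate the BPDN residue in these examples, write $r^*=o+w+w'$, with $w\in\mathbb R^2$ and $w'\perp\mathbb R^2$. Both vectors are $O(1)$, because $\|u^*\|\le\|u\|=O(1)$. The Fejér property and 1) give
$$\|y(t')-w\|^2\le\|y(t)-w\|^2+O(\mu^2),\qquad0\le t<t'\le\ell.\tag{8}$$

## V. SHARPNESS OF THE BOUND ON THE ENERGY

**Theorem 2:** For every large $K$, there are a finite dictionary, a threshold $\tau$ and a datum with $\|v\|\le K\tau$ such that
$$\eta\le\frac1{2.15\ln K}.$$

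*Proof:* Apply Proposition 1 to $y(t)=(t,0)$, with $\ell=1$ and $\ell'=2$. Let $w_1$ be the first coordinate of $w$. For $t=1-\mu$ and $t'=1$, (8) reads $\mu(2-\mu-2w_1)\le O(\mu^2)$. So $w_1\ge1-O(\mu)$, and $\|u^*\|\ge1-O(\mu)$. By 2) and the equality case of (5),
$$\eta\le\mu+O(\mu^2)\sim\frac1{2.152\ln K}.\qquad∎$$

A curved path moves the result itself away from $u^*$.

**Theorem 3:** Let $0<\rho\le1$ and $0<\beta<\pi/2$. For every large $K$, there are a finite dictionary, a threshold $\tau$ and a datum with $\|v\|\le K\tau$ such that
$$\frac{\|u-u^*\|}{\|u^*\|}=\rho+O\Big(\frac1{\ln K}\Big),\qquad\frac{\langle u-u^*,u^*\rangle}{\|u^*\|^2}=\rho\cos\beta+O\Big(\frac1{\ln K}\Big).$$
The implied constants depend on $\rho$ and $\beta$.

*Proof:* Let $e(\vartheta)=(\cos\vartheta,\sin\vartheta)$ and $\omega=\pi-\beta$, and fix $\omega'\in(\omega,\pi)$. Take a smooth nonincreasing function $R$ on $[0,\omega']$, equal to $1$ on $[0,\pi/6]$ and to $\rho$ on $[\pi/2,\omega']$. Let $y$ be the curve $R(\vartheta)e(\vartheta)$ parametrized by arc length, and let $\ell$ correspond to $\vartheta=\omega$.

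At the angle $\vartheta$, the tangent is $y'=-a\,e(\vartheta)+b\,e(\vartheta+\pi/2)$, where $a\ge0$ and $b$ is bounded below by some $b_0>0$. For $0\le R_1\le R(\vartheta)$ and $\vartheta<\vartheta_1\le\omega'$, we get
$$\langle R_1e(\vartheta_1)-y,y'\rangle\ge b_0R_1\sin(\vartheta_1-\vartheta).$$
So the curve is admissible. Moreover, the point $A\mu\,e(\omega')$ satisfies the condition in 3) for a large constant $A$. Therefore $\|u^*\|\le1+O(\mu)$. As $u^*=e(0)-w-w'+O(\mu^2)$, this means
$$-2\langle e(0),w\rangle+\|w\|^2+\|w'\|^2\le O(\mu).\tag{9}$$

Let $k_1=e(0)-e(\pi/6)$ and $k_2=e(\pi/2)-e(\omega)$. On the two circular parts of the curve, (8) gives $\langle w,k_j\rangle\le O(\mu^2)$ for $j=1,2$. The first coordinates of $k_1$ and $k_2$ are positive, and their second coordinates have opposite signs. So they form a basis in which $e(0)$ has positive coefficients.

Since $\langle e(0),w\rangle\ge-O(\mu)$ by (9), both numbers $\langle w,k_j\rangle$ are $O(\mu)$. Hence $w=O(\mu)$, and then $\|w'\|^2=O(\mu)$ by (9). We conclude from
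$$u^*=e(0)-w'+O(\mu),\qquad u-u^*=-\rho\,e(\omega)+w'+O(\mu),$$
since $w'$ is orthogonal to $\mathbb R^2$. ∎

*Remark 3:* No smaller closed region, rotationally symmetric about $u^*$, can replace the half-ball (6). In particular, $u$ can be arbitrarily close to $2u^*$ in relative distance.

*Remark 4:* Theorem 1 and the case $\rho=1$ show that the supremum of $\|u-u^*\|/\|u^*\|$, over all dictionaries and all data with $\|v\|\le K\tau$, is $1-\Theta(1/\ln K)$. In this example, (4) shows that every expansion of $u$ in the dictionary has efficiency $O(1/\ln K)$. Re-encoding the result therefore does not help.

## VI. BOUND ON $l^1$ REGULARITY, FOR A SMALL RESIDUE

We turn to the opposite situation, where the algorithm explains almost all of the datum. The $l^1$ bound of [3, Theorem 3] is then close to $\|v\|^2/\tau$. We write
$$\Lambda=\ln\frac{\|v\|^2}{\|r\|^2},\qquad\Lambda'=\Lambda-4\ln\Lambda-1 .$$

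**Theorem 4:** For any dictionary and any run with $\Lambda\ge12$:

1) $L\le\|v\|^2/(\tau\Lambda')$;

2) $\|r^*\|\le\|v\|/\sqrt{\Lambda'}+\|r\|$;

3) the final residue $r'$ of any run on $v$ with a threshold $\tau'\in(0,\tau)$ satisfies
$$\|r'\|\le\|v\|\,\big(1/\Lambda'+e^{-\Lambda/2}\big)^{1/4}.$$

*Proof:* Set
$$E_n=\|r_n\|^2,\qquad B_n=\frac{\Lambda^3\|r\|^2}\tau+\sum_{k\ge n}s_k,\qquad A_n=\frac{E_n}{\tau B_n}.$$
For 1), it suffices to show that $A_0\ge\Lambda'$, and we may assume $A_0\le\Lambda$. From $r_n=r+\sum_{k\ge n}s_k\varphi_k$ we get $E_n\le\|r\|\sqrt{E_n}+M_nB_n$. Also, $E_n-E_{n+1}=s_n(M_n+\tau)$. Therefore
$$A_n-A_{n+1}=\frac{s_n\big((M_n+\tau)B_n-E_n\big)}{\tau B_nB_{n+1}}\ge\frac{s_n}{B_{n+1}}\Big(1-\sqrt{A_n/\Lambda^3}\Big).$$
By induction, $A_n\le\Lambda$ for all $n$, and
$$A_n-A_{n+1}\ge(1-1/\Lambda)\ln(B_n/B_{n+1}).$$
We sum these inequalities and use $\tau B_0\ge\|v\|^2/\Lambda$. This gives
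$$A_0\ge(1-1/\Lambda)(\Lambda-4\ln\Lambda)\ge\Lambda'.$$

Since $0\in\mathcal C$, we have $\|r^*\|^2\le\langle v,r^*\rangle\le\tau L+\|r\|\|r^*\|$. Hence $\|r^*\|\le\sqrt{\tau L}+\|r\|$, which proves 2).

For 3) we use an argument of DeVore and Temlyakov [6]. Primes refer to the second run. Let
$$B'_n=L+\frac{\|r\|\|v\|}\tau+\sum_{k<n}s'_k.$$
Since $r'_n=u+r-\sum_{k<n}s'_k\varphi'_k$, we have $E'_n\le\max(M'_n,\tau)B'_n$. As long as $M'_n>\tau$,
$$E'_{n+1}\le E'_n-s'_nM'_n\le E'_n(1-s'_n/B'_n),$$
so $E'_nB'_n$ does not increase. As $\tau'<\tau$, there is a first $n$ with $M'_n\le\tau$. For this $n$,
$$\|r'\|^4\le(E'_n)^2\le\tau E'_nB'_n\le\|v\|^2(\tau L+\|r\|\|v\|),$$
and 1) finishes the proof. ∎

## VII. SHARPNESS OF THE BOUND ON $l^1$ REGULARITY

In this section $\tau=1$. As in [8], [9], each new atom is built from a residue and a new direction. Our construction runs backwards in time.

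Fix $b\in(1,2]$, and let $a>b$ be so large that
$$m(m+b)<b\big((m-b)^2-1\big)\quad\text{for all }m\ge a.\tag{10}$$
Let $m_1=a$ and $m_{k+1}=m_k+b/k$. Take orthonormal vectors $f_1,\dots,f_N$. Starting from $w_0=f_1$ and writing $E_k=\|w_k\|^2$, define for $1\le k\le N$
$$\psi_k=\frac{w_{k-1}}{E_{k-1}}+\sqrt{1-\frac1{E_{k-1}}}\,f_k,\qquad w_k=w_{k-1}+(m_k-1)\psi_k .$$
The $\psi_k$ are unit vectors. We call them a *block* with parameters $(N,a,b)$.

**Lemma 1:** On the datum $w_N$, the algorithm selects $\psi_N,\dots,\psi_1$ in this order. Its residues are $w_N,\dots,w_0$, and $r=w_0$.

*Proof:* We have $\langle w_{k-1},\psi_k\rangle=1$, $\langle w_k,\psi_k\rangle=m_k$ and $E_k=E_{k-1}+m_k^2-1$. Since $\sum_{j\le k}(m_k-m_j)=b(k-1)$, the Cauchy–Schwarz inequality gives, for $k\ge1$,
$$k\big((m_k-b)^2-1\big)\le E_k\le km_k^2.\tag{11}$$

All our vectors have nonnegative coordinates, so all the correlations are nonnegative. We claim that $\langle w_k,\psi_j\rangle<m_k$ for $j<k$. Indeed, for $j\le k$, induction together with (10) and (11) gives
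$$\langle w_{k+1},\psi_j\rangle=\Big(1+\frac{m_{k+1}-1}{E_k}\Big)\langle w_k,\psi_j\rangle\le m_k+\frac{m_k(m_k+b)}{E_k}<m_{k+1}.$$
For $j>k$, we have $\langle w_k,\psi_j\rangle=\langle w_k,w_{j-1}\rangle/E_{j-1}\le1$. So $\psi_k$ is the only best atom for $w_k$ when $k\ge1$, and $w_0\in\mathcal C$. ∎

**Theorem 5:** Each of the following situations occurs, for suitable finite dictionaries and data, with arbitrarily large $\Lambda$.

1) $\|\lambda\|_1=L\ge(1-\epsilon)\|v\|^2/(\tau\Lambda)$, for any given $\epsilon>0$.

2) $\|r^*\|\ge\|v\|/(73\sqrt\Lambda)$.

3) $\|r\|=\tau$, while the threshold $2\tau/3$ leaves a residue with $\|r'\|\ge\|v\|/(412\Lambda)$. Here the dictionary is a basis with $\sum_{j\ne i}|\langle\psi_i,\psi_j\rangle|\le0.03$ for all $i$.

*Proof of 1):* Fix $a$ and $b$, take $v=w_N$, and let $N\to\infty$. Then
$$m_N\sim b\ln N,\qquad L\sim Nm_N,\qquad \|v\|^2\sim Nm_N^2,\qquad \Lambda\sim\ln N.$$
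So $L\Lambda/\|v\|^2\to1/b$, and we take $b$ close to $1$.

*Proof of 2):* From now on, $b=2$, $a=100\ln N$ and $N$ is large. Then
$$a\le m_k\le1.03a,\qquad E_k\ge0.99\,km_k^2.\tag{12}$$
Take two orthogonal blocks, with parameters $(N,a,2)$ and $(N,2a,2)$, and mark the second with tildes. It satisfies $2a\le\tilde m_k\le2.03a$ and $\tilde E_k\ge0.99\,k\tilde m_k^2$. Let $v=w_N+\tilde w_N$, so that $\|v\|^2\le5.2Na^2$. The algorithm treats the second block and then the first. It ends with $\|r\|=\sqrt2$, so $\Lambda\ge\ln N$.

We now add two atoms which BPDN uses and the algorithm ignores. Let $g,g'$ be new orthonormal vectors, and set
$$z=\frac{w_N}{m_N}+\frac{\tilde w_N}{\tilde m_N},\qquad p=z+\sqrt{Na/10}\;g,\qquad D=\langle v-p,p\rangle .$$
We have $\|z\|^2\le2N$ and $\langle v,z\rangle\ge2.97Na$, hence $D\ge2.8Na$. The vector $\chi=(v-p)/D$ has norm $O(N^{-1/2})$. The new atoms are $\chi\pm\sqrt{1-\|\chi\|^2}\,g'$.

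Both have correlation $1$ with $p$, and the old atoms have correlation in $[0,1]$ with $p$. So $p\in\mathcal C$. Every $x\in\mathcal C$ satisfies $\langle x,\chi\rangle\le1$, that is, $\langle v-p,x-p\rangle\le0$. Hence $r^*=p$.

The correlation of a new atom with a residue $r_n$ of the above run is $\langle r_n,v-z\rangle/D$. Its modulus is at most

- $\|v\|^2/D<2a$ while the second block is treated;
- $(\|w_N\|^2+\|\tilde w_N\|)/D<a$ while the first block is treated;
- $\sqrt2\|v\|/D<1$ at the end.

So the run is unchanged, and $\|r^*\|^2\ge Na/10\ge\|v\|^2/(5200\Lambda)$.

*Proof of 3):* Take the single block $(N,a,2)$ and $v=w_N$. Then $\|r\|=1$ and $\Lambda\ge\ln N$. For $j\le k$, (12) gives
$$0\le\langle\psi_{k+1},\psi_j\rangle\le m_k/E_k\le2/(ka).$$
So the off-diagonal row sums of the Gram matrix are at most $2(2+\ln N)/a\le0.03$.

Define $c_N=1$ and $c_{k-1}=c_k-(c_k-\frac23)/E_{k-1}$ for $k\ge2$. Then $c_k\in[\frac23,1]$ and $1-c_k\le\sum_{j=1}^{N-1}1/E_j\le0.03/a$. Hence
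$$\beta_k:=\tfrac13-(1-c_k)m_k\in[0.3,\tfrac13].$$
We claim that, with the threshold $2/3$, the residue after $N-k$ steps is
$$w'_k=w_k-\sum_{j>k}\beta_j\psi_j ,$$
and that for $k\ge1$ its projection on $V_k=\operatorname{Span}(f_1,\dots,f_k)$ is $c_kw_k$.

This holds for $k=N$. Assume it for some $k\ge1$. An atom $\psi_i$ with $i>k$ has correlation in $[-0.35,0.7]$ with $w'_k$. For $i\le k$, the correlation is $c_k\langle w_k,\psi_i\rangle$. So $\psi_k$ is selected, with the step $c_km_k-\frac23=m_k-1+\beta_k$, and the next residue is $w'_{k-1}$. Its projection on $V_k$ is $c_kw_{k-1}-(c_k-\frac23)\psi_k$. For $k\ge2$, its projection on $V_{k-1}$ is therefore $c_{k-1}w_{k-1}$. This proves the claim.

The correlation of $w'_0$ with $\psi_1$ is $2/3$. Since $w_0=\psi_1$, its other correlations lie in $[-0.35,0]$. So $r'=w'_0$. The Gram matrix has no eigenvalue below $0.97$, hence
$$\|r'\|\ge0.3\sqrt{0.97N}-1\ge\sqrt N/4 .$$
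As $\|v\|\le103\sqrt N\ln N$, the statement follows. ∎

*Remark 5:* In 3), put $K=\|v\|/\tau$, so that $\Lambda=2\ln K$. Lowering the threshold multiplies the residual norm by at least $K/(824\ln K)$. Thus the monotonicity observed in the experiment of [3, Section IX-A] does not extend to all dictionaries, nor even to all those which are quasi-incoherent in the sense of [18].

## VIII. CONCLUSION AND DISCUSSION

For the soft threshold with exact selection, we compared MP shrinkage with BPDN in the worst case over dictionaries. When $\|v\|\le K\tau$, the algorithm obtains a fraction of order at least $1/\ln K$ of the optimal decrease of the energy, and this order is attained. When the residue is small, the $l^1$ bound of [3] can be divided by $(1-o(1))\Lambda$ and by nothing asymptotically larger. In the same regime, the largest possible BPDN residue has exact order $\|v\|/\sqrt\Lambda$.

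Two quantities remain undetermined. The leading constant for the efficiency is only located between $2.15$ and $2.39$. For a smaller threshold, the largest value of $\|r'\|/\|v\|$ is only located between the orders $\Lambda^{-1}$ and $\Lambda^{-1/4}$. Our dictionaries are also built for the purpose, and we do not know whether translation-invariant ones, such as those used in [3], show the same gaps.

## APPENDIX

### Proof of Proposition 1

*The polygon.* Let $Y=1+\max\|y\|$, $\tau=10Y$ and $\varepsilon(t)=\mu^2e^{-t/(c\mu)}$. Define
$$t_0=0,\qquad \varepsilon_n=\varepsilon(t_n),\qquad \Delta_n=2\varepsilon_n^2/\mu,\qquad t_{n+1}=t_n+\Delta_n.$$
Let $N$ be the last index with $t_N\le\ell$. We have $\Delta_n\le2\mu\varepsilon_n\le2\mu^3$ and $\varepsilon_{n+1}=\varepsilon_n(1+O(\mu^2))$.

Take orthonormal vectors $f_0,\dots,f_N,g$, orthogonal to $\mathbb R^2$. Put $y_n=y(t_n)$ and $x_n=y_n+\varepsilon_nf_n$. Then
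$$\sigma_n:=\|x_n-x_{n+1}\|=\sqrt2\,\varepsilon_n(1+O(\mu^2)).$$

*The dictionary.* Let $P=\tau/(\mu\varepsilon(\ell))=K\tau/2$. Starting from $h_N=P$, define $h_n=h_{n+1}+\delta_n$, where $\delta_n$ solves
$$\langle x_{n+1},x_n-x_{n+1}\rangle+h_{n+1}\delta=\tau\sqrt{\sigma_n^2+\delta^2}.\tag{13}$$
The first term has modulus at most $Y\sigma_n$. So the left side is smaller than the right side at $\delta=0$, and larger at $\delta=3\tau\sigma_n/P\le\sigma_n$. We choose a root between these two values. Then $\delta_n=O(\mu\varepsilon_n^2)=O(\mu^2\Delta_n)$, and $h_0-P=O(\mu^2)$.

Set $o=Pg$, $\hat r_n=x_n+h_ng$ and $v=\hat r_0$, so that $\|v\|\le K\tau$. For $n<N$, define
$$\hat s_n=\|\hat r_n-\hat r_{n+1}\|=\sqrt2\,\varepsilon_n(1+O(\mu^2)),\qquad\psi_n=(\hat r_n-\hat r_{n+1})/\hat s_n .$$
The dictionary is $(\psi_n)_{0\le n<N}$. By (13),
$$\langle\hat r_{n+1},\psi_n\rangle=\tau,\qquad \langle\hat r_n,\psi_n\rangle=\tau+\hat s_n.$$
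The ball of center $o$ and radius $2Y$ contains all the $\hat r_n$ and has diameter less than $\tau$. So all its points have positive correlations with all the atoms.

*The first $N$ iterations.* For $m\notin\{n,n+1\}$,
$$\hat s_n(\langle\hat r_m,\psi_n\rangle-\tau)=\langle y_m-y_{n+1},y_n-y_{n+1}\rangle+\varepsilon_{n+1}^2+(h_m-h_{n+1})\delta_n.\tag{14}$$
We show that, for $m<N$ and small $\mu$, this is less than $\hat s_m\hat s_n=2\varepsilon_m\varepsilon_n(1+O(\mu^2))$. There are three cases.

- *Case $m<n$.* Let $x=(t_n-t_m)/\mu$. Then (14) is at most $2\varepsilon_n^2(x+\frac12+O(\mu^2))$, and $\varepsilon_n=\varepsilon_me^{-x/c}$. The claim follows from
$$\max_{x\ge0}\,(x+\tfrac12)e^{-x/c}=c\,e^{-1+1/(2c)}<0.999 .$$

- *Case $m>n+1$ and $t_m-t_{n+1}\le\mu$.* The third term of (14) is nonpositive. So is the first, since the tangents along a short arc make acute angles with each other. The second is at most $e^{1/c}\varepsilon_m\varepsilon_n<1.6\,\varepsilon_m\varepsilon_n$.

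- *Case $m>n+1$ and $t_m-t_{n+1}>\mu$.* The third term is again nonpositive. For small $\mu$,
$$\langle y(t')-y(t),y'(t)\rangle\ge3\mu/4\quad\text{whenever }t'-t\ge\mu.\tag{15}$$
This follows from Taylor's formula when $t'-t$ is below a fixed constant, and from admissibility and compactness otherwise. Since $y_{n+1}-y_n=\Delta_ny'(t_{n+1})+O(\Delta_n^2)$, the first term of (14) is at most $-\mu\Delta_n/2=-\varepsilon_n^2$. So (14) is nonpositive.

Hence $\psi_m$ is the only best atom for $\hat r_m$ when $m<N$. Every run therefore has $r_n=\hat r_n$ for $n\le N$ and $s_n=\hat s_n$ for $n<N$. This gives 1), with $n(t)$ the last index such that $t_n\le t$.

*The end of the run.* Let $w$ be as in 3). Formula (14) remains true when $\hat r_m,y_m,h_m$ are replaced by $o+w,w,P$. The argument of the third case then gives $\langle o+w,\psi_n\rangle\le\tau$ for all $n$. These correlations are positive, so 3) holds.

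By (15), we may take $w=y(\ell+\mu)$. Thus $r_N$ is within $O(\mu)$ of a point of $\mathcal C$. By the Fejér property and (3), all later residues stay within $O(\mu)$ of $r_N$, and the later steps contribute $O(\mu^2)$ to $S$. In particular, all the correlations remain positive, so no atom is used with both signs. Finally,
$$\sum_{n<N}s_n^2=\mu\,t_N(1+O(\mu^2))=\mu\ell+O(\mu^3),$$
which proves 2). ∎
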